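# With continuous types and exogenous taste shocks, the sharp bounds on averages of the match surplus are Blackwell inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one large market reveals about the systematic surplus in the separable matching model with transferable utility, when taste shocks are independent of observed types and their distribution is otherwise unrestricted. Suppose that types are atomless, that distinct types have distinct partner distributions, and that square-integrability conditions hold. Then the identified set of any finite list of weighted averages of the surplus has a convex closure, which is generated by one family of linear inequalities. The observed matching must produce at least as much systematic surplus as every matching that is a Blackwell garbling of it on both sides of the market. We deduce an exact condition for such averages to be restricted at all. It fails whenever the singlehood rate is a one-to-one function of type. For Gaussian markets without singles, we obtain the closure of the identified set of the affinity matrix in closed form.

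## 1 Introduction

Empirical work on marriage infers the gains from a match from data on who marries whom. The standard tool is the model of Choo and Siow (2006). The surplus of a couple is a systematic function of the spouses' observed types plus two taste shocks. If the distribution of the shocks is known, one large market identifies the systematic surplus (Galichon and Salanié, 2022). In practice the distribution is taken to be Logit, both with a few discrete types and with continuous types (Dupuy and Galichon, 2014).

Gualdani and Sinha (2023) ask which conclusions survive without that assumption. They show that the data are uninformative if the shocks are unrestricted. They then compute bounds under several nonparametric restrictions, the first of which is that shocks are independent of types. Their method is numerical. With $r$ types, it searches over a grid of parameter values and over distribution functions of $r(r+1)/2$ arguments.

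This leaves three questions open. What economic restriction does the model place on the surplus? What happens with many types or continuous types, where the computation is out of reach? And how are structural conclusions related to those of the descriptive literature, which compares the observed matching with a more random one?

We answer these questions under independence of shocks and types, for any finite list of weighted averages of the surplus. Such averages include complementarities between education groups and coefficients of the surplus on basis functions.

Call a matching a *common garbling* of the observed one if it can be obtained by adding noise to the husbands' types, and also by adding noise to the wives' types. The noise must preserve the population distribution of types. Every surplus in the identified set gives the observed matching at least as high a value as each common garbling.

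Our main result, Theorem 1, is the converse. If types are atomless and non-redundant, and square-integrability conditions hold, these inequalities give the sharp bounds on every finite list of averages. Every value that they permit is also approached in the model with finitely many types, as the classification becomes finer. The inequalities involve neither the taste distributions nor the equilibrium transfers.

The proof has two main ingredients. The first concerns multinomial choice. Random utility implies cyclic monotonicity, and with finitely many alternatives it implies strictly more. We show that with a continuum of alternatives it implies nothing more about averages of utility, up to fixed effects. The second ingredient eliminates the unobserved transfers. It rests on the fact that garblings of the two sides commute.

We draw three consequences.

- Theorem 2 gives a necessary and sufficient condition for the inequalities to have content. Without singles, they have content unless matching is random. With singles, they have none if the singlehood rate is one-to-one in the type on either side.
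- Theorem 3 concerns sorting between broad groups. Suppose that partner densities are continuous on a connected, atomless type space, and differ across types and cohorts. Then any pattern of levels and trends of the group complementarities can be approximated, even if all cohorts share the same taste distributions.
- Proposition 3 treats a Gaussian market without singles and with a bilinear surplus. The complementarity between two linear indices has an identified sign exactly when the indices form a canonical pair, up to sign.

Sharpness in Theorem 1 refers to averages. The surpluses that approach the bounds may vary quickly across nearby types, so a known smoothness bound on the surplus could tighten the bounds. We do not study symmetry or exchangeability of the shocks.

Section 2 reviews the literature and Section 3 sets out the model. Section 4 gives the characterisation, Section 5 applies it, and Section 6 concludes. The proofs are in the Appendix.

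## 2 Literature review

The closest paper is Gualdani and Sinha (2023), which builds on Torgovitsky (2019). Our independence restriction is their Assumption 5.1. Graham (2011) and Fox (2018) study sign restrictions under i.i.d. or exchangeable shocks. Christensen and Connault (2023) compute bounds over neighbourhoods of a parametric distribution. Chiappori, Nguyen, and Salanié (2026) review the current state of the field. The structural and descriptive approaches to trends in sorting are represented by Chiappori, Salanié, and Weiss (2017) and by Eika, Mogstad, and Zafar (2019). We know of no earlier analytical description of sharp bounds on the surplus under independence alone.

The necessity of cyclic monotonicity in multinomial choice is well known (Chiong, Galichon, and Shum, 2016; Shi, Shum, and Song, 2018). So is its insufficiency with finitely many alternatives. Hofbauer and Sandholm (2002) exhibit convex perturbations with no random utility representation. Pakes and Porter (2024) derive sharp inequalities for two choice situations, and Mbakop (2023) generates inequalities computationally. Liao, Saito, and Sandroni (2025) show that random utility loses content when aggregated alternatives have an unobserved composition. In our setting the choice probabilities of all alternatives are observed and are matched exactly.

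We borrow several tools.

- Garblings are due to Blackwell (1953).
- The continuous Logit is that of Dagsvik (1994) and Dupuy and Galichon (2014).
- Replacing fractions by finely interleaved sets is the idea behind purification (Dvoretzky, Wald, and Wolfowitz, 1951).
- Our threshold tastes exploit the classical representation of the one-sided Kolmogorov distance as a transport cost (Strassen, 1965).
- The resolvent argument for Proposition 2 is modelled on semigroup approximation (Trotter, 1958).
- Theorem 2 adapts the link between fractional isomorphism and equitable partitions of graphs (Ramana, Scheinerman, and Ullman, 1994; Grebík and Rocha, 2022).

## 3 The model

Men have types in $\mathcal X$ and women have types in $\mathcal Y$. Both are standard Borel spaces, with finite nonzero population measures $m$ and $w$. They may be finite.

Let $H=L^2(m\otimes w)$, with inner product $\langle\cdot,\cdot\rangle$. We write $(\cdot,\cdot)$ for the inner product of $L^2(w)$, and $f_x=f(x,\cdot)$ for $f\in H$.

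**Assumption 1** (*One large market*). The distribution of couples is $\mu(dx,dy)=k(x,y)\,m(dx)\,w(dy)$, where $k>0$ and $k,\log k\in H$.

The singlehood rates are $s(x)=1-\int k(x,y)\,w(dy)$ and $\tilde s(y)=1-\int k(x,y)\,m(dx)$.

**Assumption 2** (*Singles*). One of the following holds.

(i) There is no option to stay single, and $s=\tilde s=0$. We set $\mathcal X_0=\mathcal X$ and $\mathcal Y_0=\mathcal Y$.

(ii) There is such an option, denoted by $0$. The rates $s,\tilde s$ are positive and have square-integrable logarithms. We set $\mathcal X_0=\mathcal X\cup\{0\}$ and $\mathcal Y_0=\mathcal Y\cup\{0\}$.

**Assumption 3** (*Exogenous taste shocks*). Each man draws $\omega$ from a probability space that does not depend on his type. His taste shock is $\epsilon(y)=\epsilon(\omega,y)\in[-\infty,\infty)$, a jointly measurable function of $\omega$ and $y\in\mathcal Y_0$. Each woman has a shock $\eta(x)$, $x\in\mathcal X_0$, defined in the same way.

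**Assumption 4** (*Separability*). A couple of types $(x,y)$ generates the surplus $\Phi(x,y)+\epsilon(y)+\eta(x)$, where $\Phi\in H$. Singles receive $\epsilon(0)$ and $\eta(0)$.

Assumptions 1–4 are maintained throughout. Assumption 3 allows any dependence across potential partners and imposes no moments. The value $-\infty$ accommodates the continuous Logit, in which each person considers countably many types.

A matching is stable if it is supported by a division $\Phi=U+V$ of the systematic surplus. A man of type $x$ maximises $U(x,y)+\epsilon(y)$ over $\mathcal Y_0$, where $U(x,0)=0$. A woman of type $y$ maximises $V(x,y)+\eta(x)$ over $\mathcal X_0$, where $V(0,y)=0$. Both sides must demand the same distribution of couples. The maximised payoffs of any man and woman then sum to at least their joint surplus, with equality for spouses.

With finitely many types, every pairwise stable matching has this form (Galichon and Salanié, 2022, Proposition 1). In general we take it as the definition of equilibrium. We require that $U,V\in H$ and that optimal choices be almost surely unique.

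## 4 Identification

### 4.1 Data and parameters of interest

The analyst knows $m$, $w$ and $k$. The choice distribution of men of type $x$ is $p_x=k_x\,w+s(x)\delta_0$.

Let $\mathcal U^*$ be the set of $U\in H$ for which there are a shock $\epsilon$ and a measurable map $c(x,\omega)$ with the following property. For almost every $x$, the choice $c(x,\omega)$ has law $p_x$ and is almost surely the unique maximiser of $U(x,\cdot)+\epsilon(\omega,\cdot)$, with a finite maximum. Define $\mathcal V^*$ in the same way for women. The identified set of $\Phi$ is
$$\Theta^*=\mathcal U^*+\mathcal V^* .$$

Rescaling the shocks shows that these sets are invariant under multiplication by positive constants. Shifting the shocks shows that $\mathcal U^*$ is invariant under adding any $b(y)\in L^2(w)$, and $\mathcal V^*$ under adding any $a(x)\in L^2(m)$. Hence $\Theta^*$ is invariant under adding $a(x)+b(y)$.

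The parameter of interest is a vector of weighted averages,
$$\beta(\Phi)=\big(\langle\varphi_1,\Phi\rangle,\dots,\langle\varphi_d,\Phi\rangle\big),$$
where the weights $\varphi_i\in H$ are known and may take either sign.

For the leading example, partition the types into finitely many groups $\mathcal X^a$ and $\mathcal Y^b$ of positive measure, such as education levels. Let $\bar\Phi_{ab}$ be the mean of $\Phi$ on $\mathcal X^a\times\mathcal Y^b$ under $m\otimes w$. The cross-differences
$$\bar\Phi_{ab}+\bar\Phi_{a'b'}-\bar\Phi_{ab'}-\bar\Phi_{a'b}\tag{1}$$
form the supermodular core that the structural literature uses to measure sorting.

Let $\Pi_X$ be conditional expectation, in the variable $x$, given the partner density $k_x$. Define $\Pi_Y$ in the same way, and set
$$H_0=\{\varphi\in H:\Pi_X\varphi=\Pi_Y\varphi=\varphi\}.$$
A weight in $H_0$ treats two types alike when they have the same partner distribution. We call types *non-redundant* if, outside null sets, distinct types have distinct partner distributions on each side. In that case $H_0=H$.

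### 4.2 The characterisation

A *garbling of men's types* is a Markov kernel $A$ on $\mathcal X$ that preserves $m$. A *garbling of women's types* is a Markov kernel $B$ on $\mathcal Y$ that preserves $w$. They act on $H$ by
$$(Af)(x,y)=\int f(x',y)\,A(x,dx'),\qquad (Bf)(x,y)=\int f(x,y')\,B(y,dy').$$
Under $Ak$, a man of type $x$ draws his partner as a man of a random type $x'$ would.

**Definition 1** (*Common garblings*). Let $\mathcal M$ be the set of densities $k'$ such that $k'=Ak=Bk$ for some garblings $A$ and $B$. The *Blackwell cone* is
$$\Theta^{\mathrm B}=\{\Phi\in H:\ \langle\Phi,k\rangle\ge\langle\Phi,k'\rangle\ \text{ for all }k'\in\mathcal M\}.$$

Without singles, a common garbling has the same margins as $\mu$. Under it, each spouse's type is a less informative signal of the other's, in Blackwell's sense.

To connect with the finite model, take refining sequences of finite partitions that generate the Borel sets of $\mathcal X$ and $\mathcal Y$. Let $\Theta^*_r$ be the identified set of the finite market whose types are the non-null cells of the $r$-th partitions. We view its elements as step functions in $H$.

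**Theorem 1** (*Sharp bounds*).

(a) For any type spaces, $\Theta^*\subseteq\Theta^{\mathrm B}$.

(b) If $m$ and $w$ are atomless and $\varphi_1,\dots,\varphi_d\in H_0$, then
$$\operatorname{cl}\beta(\Theta^*)=\operatorname{cl}\beta(\Theta^{\mathrm B}).$$

(c) Under the conditions of (b), every point of this set is the limit of $\beta(\Phi^r)$ for some $\Phi^r\in\Theta^*_r$.

Parts (b) and (c) remain true if the shocks are restricted to finite mixtures of shifted and rescaled Logit shocks.

In particular, the shocks used in (c) are absolutely continuous and have full support. The theorem also lists all the robust sign conclusions.

**Corollary 1** (*Identified signs*). Let $m$ and $w$ be atomless and let $\varphi\in H_0$. Then $\langle\varphi,\Phi\rangle\ge0$ for all $\Phi\in\Theta^*$ if and only if
$$\varphi\in\operatorname{cl}\{\lambda(k-k'):\lambda\ge0,\ k'\in\mathcal M\}.$$
Otherwise $\langle\varphi,\Phi\rangle$ is unbounded below on $\Theta^*$.

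Thus every such conclusion is a comparison of the observed matching with a more random one, or a limit of rescaled comparisons of this kind.

**Remark 1** (*Explicit inequalities*). Suppose that there are no singles and that $m,w$ are probabilities. For any coupling $\pi$ of $m$ and $w$, the density
$$k'(x,y)=\int k(x,y')\,k(x',y)\,\pi(dx',dy')$$
is a common garbling. Indeed, $k'=Ak$ for $A(x,dx')=\int_{y'} k(x,y')\,\pi(dx',dy')$, and symmetrically for women. Every $\Phi\in\Theta^*$ therefore satisfies
$$\int\Phi\,d\mu\ \ge\ \sup_\pi\int\hat\Phi\,d\pi,\qquad \hat\Phi(x',y')=\iint\Phi(x,y)\,k(x,y')\,k(x',y)\,m(dx)\,w(dy).$$
The right-hand side is an optimal transport problem. The independent coupling gives the comparison with random matching.

**Remark 2** (*Finitely many types*). In a finite market, membership in $\Theta^{\mathrm B}$ is checked by one linear program in the $|\mathcal X|^2+|\mathcal Y|^2$ entries of $A$ and $B$. The cone is then an outer set, and the inclusion can be strict.

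For example, take two types of unit mass on each side, with $\mu_{11}=0.7$, $\mu_{22}=0.6$ and $\mu_{12}=\mu_{21}=0.1$. Theorem 2 below gives $\Theta^{\mathrm B}=H$. Yet with probability at least $0.3$, a draw $\omega$ leads a man of type 1 to choose type 1 and a man of type 2 to choose type 2. So the cross-difference of $U$ is positive. The same holds for $V$, and hence for $\Phi$.

Now split each type into many subtypes with identical matching behaviour. By Theorem 1(c), the sign of the averaged cross-difference is eventually lost.

### 4.3 The two multinomial choice models

Define
$$\mathcal C_X=\{U\in H:\ \langle U,k-Ak\rangle\ge0\ \text{ for every garbling }A\},$$
and define $\mathcal C_Y$ in the same way. With finitely many types, stationary flows decompose into cycles, so $\mathcal C_X$ is the usual cone of cyclic monotonicity. Let $\mathcal A_X\subset H$ be the functions of $x$ alone.

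**Proposition 1** (*Cyclic monotonicity is sharp for averages*). We have $\mathcal U^*\subseteq\mathcal C_X$. If $w$ is atomless and $\Pi_X\varphi_i=\varphi_i$ for all $i$, then
$$\operatorname{cl}\beta(\mathcal U^*+\mathcal A_X)=\operatorname{cl}\beta(\mathcal C_X+\mathcal A_X).$$
Without singles, $\mathcal A_X$ can be dropped on both sides.

The idea is as follows. A cyclically monotone $U$ is a subgradient of a convex function of the choice probabilities. Random utility generates only special convex functions. One of them comes from *threshold tastes*: women's types are ranked, and each man receives a bonus if his partner ranks above a personal threshold. The associated convex function is
$$p\mapsto\max_j\{p(N_j)-c_j\},$$
where the $N_j$ are the nested lower sets of the ranking and the $c_j$ give the distribution of thresholds.

When $w$ is atomless, the ranking can be interleaved finely with the observed types. The probabilities $p(N_j)$ then mimic arbitrary linear functions of $p$, up to a common scale and additive terms. So this one family approximates every maximum of finitely many affine functions.

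### 4.4 Eliminating the transfers

Proposition 1 leads to the sum $\mathcal C_X+\mathcal C_Y$, which still involves the unobserved division of the surplus. The next result removes it.

**Proposition 2** (*Joining the two sides*). For any type spaces, $\Theta^{\mathrm B}$ is the closure of $\mathcal C_X+\mathcal C_Y$ in $H$.

With finitely many types this is linear programming duality. In infinite dimension, one must show that the tangent cone of an intersection of two convex sets is the intersection of their tangent cones. That statement is false in general. It holds here because men's and women's garblings commute.

## 5 Applications

### 5.1 When does independence restrict the surplus?

Define $K:L^2(w)\to L^2(m)$ by $(Kg)(x)=(g,k_x)$, and let $K^*$ be its adjoint. Call a pair of $\sigma$-fields $(\mathcal I,\mathcal J)$ on $\mathcal X$ and $\mathcal Y$, completed by null sets, *closed* if
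$$K L^2(\mathcal J)\subseteq L^2(\mathcal I),\qquad K^*L^2(\mathcal I)\subseteq L^2(\mathcal J).$$
Intersections of closed pairs are closed, so there is a smallest pair $(\mathcal I_0,\mathcal J_0)$.

This pair has a simple description. First classify types by their singlehood rates. Then refine the classes by the probability of marrying into each class on the other side, and repeat. Let $\bar k$ be the conditional expectation of $k$ given $\mathcal I_0\otimes\mathcal J_0$. It describes random matching within the final classes.

**Theorem 2** (*Identifying power*). For any type spaces, $\bar k\in\mathcal M$. If $\bar k\ne k$, every $\Phi\in\Theta^*$ satisfies the nontrivial restriction $\langle\Phi,k-\bar k\rangle\ge0$. If $\bar k=k$, then $\Theta^{\mathrm B}=H$. In particular:

(a) without singles, $\Theta^{\mathrm B}=H$ if and only if matching is random;

(b) with singles, $\Theta^{\mathrm B}=H$ whenever $s$ or $\tilde s$ is one-to-one.

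In case (b), with atomless types, Theorem 1 implies that $\beta(\Theta^*)$ is dense in $\mathbb R^d$ for all linearly independent weights in $H_0$. The under-identification that Gualdani and Sinha (2023, Lemma 1) establish for unrestricted shocks then extends, for averages, to shocks that are independent of types.

### 5.2 Sorting between groups and its trend

Consider finitely many cohorts $t$ with the same type spaces. Each satisfies Assumption 1 and the same case of Assumption 2. Their population measures have densities bounded above and away from zero with respect to reference measures $m$ and $w$, where $w$ is atomless.

Let $\kappa_{x,t}$ be the partner density, with respect to $w$, of men of type $x$ in cohort $t$. Fix groups as in (1), and compute group means under the reference measures. Let $\mathcal Z\subset L^2(w)$ be the space of functions that are constant on each group $\mathcal Y^b$ and have integral zero.

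**Theorem 3** (*Levels and trends*). Suppose that, outside a null set of types, $\kappa_{x,t}-\kappa_{x',t'}\notin\mathcal Z$ whenever $(x,t)\ne(x',t')$. Take any real tables $(T^t_{ab})$ and any $\varepsilon>0$. Then there are surpluses $\Phi^t$, and one pair of shock distributions common to all types and cohorts, such that:

(i) every cohort's observed matching is reproduced exactly;

(ii) every cross-difference (1) of $\Phi^t$ is within $\varepsilon$ of the corresponding cross-difference of $T^t$.

The hypothesis holds if $\mathcal Y$ is a connected metric space on which $w$ has full support, and the densities $\kappa_{x,t}$ are continuous and distinct. Indeed, a continuous element of $\mathcal Z$ then has finite range, so it is constant, and so it is zero. For such data, neither the sign nor the trend of sorting between groups is identified, whether or not there are singles.

### 5.3 Gaussian markets

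A bilinear surplus restores informative conclusions. Let $\mathcal X=\mathcal Y=\mathbb R^n$, and suppose that there are no singles and that spouses' types are jointly Gaussian. Work in canonical coordinates, so that $m=w=N(0,I)$ and the cross-covariance is $\rho=\operatorname{diag}(\rho_1,\dots,\rho_n)$. Assume $0<\rho_i<1$, which ensures Assumption 1.

Let $\Phi(x,y)=x^\top\Gamma y$, where $\Gamma$ is the affinity matrix of Dupuy and Galichon (2014). Bojilov and Galichon (2016) solve this market under Logit shocks.

**Proposition 3** (*Affinity matrix*). In this market, the closure of the identified set of $\Gamma$ is
$$\{\rho P+Q\rho:\ P,Q\ \text{symmetric positive semidefinite}\}.\tag{2}$$
Every element with $P,Q$ positive definite is in the identified set. For nonzero $a,b\in\mathbb R^n$, the inequality $a^\top\Gamma b\ge0$ holds throughout the identified set if and only if $a$ is an eigenvector of $\rho$ and $b$ is a positive multiple of $a$.

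Here the Blackwell inequalities are sharp for the surplus itself, up to closure, and no averaging is needed.

## 6 Conclusions

With atomless, non-redundant types and taste shocks independent of types, the separable model makes one prediction about averages of the surplus. The observed matching does at least as well as its common garblings. This gives the descriptive comparison with more random matchings an exact structural meaning.

The characterisation also shows where further assumptions are needed. Variation in singlehood rates can remove every restriction on averages. Under the condition of Theorem 3, complementarities between broad groups and their trends are unrestricted. Conclusions about them must then rest on restrictions on the surplus within groups, or on the shape of the taste distributions.

## References

Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24(2), 265–272.

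Bojilov, R., and A. Galichon (2016): "Matching in Closed-Form: Equilibrium, Identification, and Comparative Statics," *Economic Theory*, 61(4), 587–609.

Chiappori, P.-A., D.L. Nguyen, and B. Salanié (2026): "The Econometrics of Matching with Transferable Utility: A Progress Report," arXiv:2604.16127.

Chiappori, P.-A., B. Salanié, and Y. Weiss (2017): "Partner Choice, Investment in Children, and the Marital College Premium," *American Economic Review*, 107(8), 2109–2167.

Chiong, K.X., A. Galichon, and M. Shum (2016): "Duality in Dynamic Discrete-Choice Models," *Quantitative Economics*, 7(1), 83–115.

Choo, E., and A. Siow (2006): "Who Marries Whom and Why," *Journal of Political Economy*, 114(1), 175–201.

Christensen, T., and B. Connault (2023): "Counterfactual Sensitivity and Robustness," *Econometrica*, 91(1), 263–298.

Dagsvik, J.K. (1994): "Discrete and Continuous Choice, Max-Stable Processes, and Independence from Irrelevant Attributes," *Econometrica*, 62(5), 1179–1205.

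Dupuy, A., and A. Galichon (2014): "Personality Traits and the Marriage Market," *Journal of Political Economy*, 122(6), 1271–1319.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951): "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, 22(1), 1–21.

Eika, L., M. Mogstad, and B. Zafar (2019): "Educational Assortative Mating and Household Income Inequality," *Journal of Political Economy*, 127(6), 2795–2835.

Fox, J.T. (2018): "Estimating Matching Games with Transfers," *Quantitative Economics*, 9(1), 1–38.

Galichon, A., and B. Salanié (2022): "Cupid's Invisible Hand: Social Surplus and Identification in Matching Models," *Review of Economic Studies*, 89(5), 2600–2629.

Graham, B.S. (2011): "Econometric Methods for the Analysis of Assignment Problems in the Presence of Complementarity and Social Spillovers," *Handbook of Social Economics*, 1B, 965–1052; errata, 2013.

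Grebík, J., and I. Rocha (2022): "Fractional Isomorphism of Graphons," *Combinatorica*, 42, 365–404.

Gualdani, C., and S. Sinha (2023): "Partial Identification in Matching Models for the Marriage Market," *Journal of Political Economy*, 131(5); arXiv:1902.05610.

Hofbauer, J., and W.H. Sandholm (2002): "On the Global Convergence of Stochastic Fictitious Play," *Econometrica*, 70(6), 2265–2294.

Liao, Y., K. Saito, and A. Sandroni (2025): "Random Utility with Aggregation," arXiv:2506.00372.

Mbakop, E. (2023): "Identification in Some Discrete Choice Models: A Computational Approach," working paper.

Pakes, A., and J. Porter (2024): "Moment Inequalities for Multinomial Choice with Fixed Effects," *Quantitative Economics*, 15(1), 1–25.

Ramana, M.V., E.R. Scheinerman, and D. Ullman (1994): "Fractional Isomorphism of Graphs," *Discrete Mathematics*, 132, 247–265.

Shi, X., M. Shum, and W. Song (2018): "Estimating Semi-Parametric Panel Multinomial Choice Models Using Cyclic Monotonicity," *Econometrica*, 86(2), 737–761.

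Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36(2), 423–439.

Torgovitsky, A. (2019): "Partial Identification by Extending Subdistributions," *Quantitative Economics*, 10(1), 105–144.

Trotter, H.F. (1958): "Approximation of Semi-Groups of Operators," *Pacific Journal of Mathematics*, 8(4), 887–919.

## Appendix A. Proofs

### A.1 Preliminaries

We use the following standard facts.

*Garblings.* Garblings are contractions of $H$. Compositions and countable mixtures of garblings of one side are garblings, and so are conditional expectations. Men's and women's garblings commute, because they act on different variables.

On a standard Borel space, garblings correspond to the positive operators on $L^2(m)$ with $A1=A^*1=1$. This set is sequentially compact in the weak operator topology. Convergence in that topology carries over to the action on $H$.

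*Logit shocks.* Let $w_0=w$ without singles. With singles, let $w_0=w+\delta_0$ and $k(x,0)=s(x)$. In both cases $p_x=k_xw_0$.

Let $(y_i,e_i)$ be a Poisson process on $\mathcal Y_0\times\mathbb R$ with intensity $w_0(dy)\exp(-e)\,de$. The Logit shock is $e(y)=\sup\{e_i:y_i=y\}$, with $\sup\emptyset=-\infty$. If $\int\exp(u)\,dw_0<\infty$, the mapping theorem for Poisson processes shows that $u+e$ has almost surely a unique maximiser, with law proportional to $\exp(u)\,w_0$. With finitely many types, the $e(y)$ are independent Gumbel variables.

### A.2 Proof of Proposition 1

The proof has five steps. Step 1 proves necessity. Step 2 approximates a cyclically monotone utility by one with finitely many pieces. Step 3 replaces the pieces by indicators of nested sets. Step 4 constructs the taste shocks, and Step 5 concludes.

These steps use only the men's choice distributions $p_x$. We may therefore rescale $m$ to be a probability, keeping $k$ and $w$ fixed.

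**Step 1.** In this step, we show that $\mathcal U^*\subseteq\mathcal C_X$.

Let $U\in\mathcal U^*$ and let $A$ be a garbling. Draw $X\sim m$ and $X'\sim A(X,\cdot)$, independently of $\omega$. Put $Y=c(X,\omega)$ and $Y'=c(X',\omega)$. Optimality gives, almost surely,
$$U(X,Y)-U(X,Y')\ \ge\ \epsilon(Y')-\epsilon(Y)=:\Delta .$$
On $\mathcal X\times\mathcal Y$, the pairs $(X,Y)$ and $(X,Y')$ have densities $k$ and $Ak$. Since $U(x,0)=0$, the left side is integrable with mean $\langle U,k-Ak\rangle$. Hence $E\Delta^+<\infty$.

The variables $\epsilon(Y)$ and $\epsilon(Y')$ are finite and have the same law. Truncate both to $[-n,n]$, and let $\Delta_n$ be the difference of the truncations. Then $E\Delta_n^+=E\Delta_n^-$ and $\Delta_n^\pm\uparrow\Delta^\pm$. So $E\Delta=0$, and $\langle U,k-Ak\rangle\ge0$.

**Step 2.** In this step, we reduce to finitely many pieces.

Let $\mathcal P$ be the set of functions $U(x,y)=\ell_{j(x)}(y)$ of the following form. The *pieces* $\ell_j$ are finitely many bounded functions on $\mathcal Y$, the $\gamma_j$ are constants, and for almost every $x$ the index $j(x)$ is the unique maximiser of the *score*
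$$(\ell_j,k_x)-\gamma_j .$$
The set $\mathcal P$ is a convex cone: to add two elements, index the pieces by pairs.

**Lemma A.1.** If $U\in\mathcal C_X$ and $\Pi_XU=U$, then $U$ is in the norm closure of $\mathcal P$.

*Proof.* It suffices to treat $W=U+\alpha k$ for each $\alpha>0$. Every coupling $(X,X')$ of $m$ with itself comes from a garbling, so
$$E(W_X,k_X-k_{X'})\ \ge\ \alpha E(k_X,k_X-k_{X'})=\frac\alpha2E\|k_X-k_{X'}\|^2.\tag{A.1}$$

Choose $W^n\to W$ in $H$ such that $W^n_x$ equals a bounded function $\ell_j$ on each cell $F_j$ of a finite partition of $\mathcal X$. Let there be $J$ cells, with masses $\nu_j>0$. These objects depend on $n$. Choose $\tau>0$ with $\tau\log J\le1/n$.

The function
$$\gamma\mapsto\int\tau\log\sum_j\exp\Big(\frac{(\ell_j,k_x)-\gamma_j}{\tau}\Big)\,m(dx)+\sum_j\nu_j\gamma_j$$
is differentiable, invariant under adding a constant to $\gamma$, and coercive modulo constants. Fix a minimiser, and let $q(x)$ be the probability vector with
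$$q_j(x)\propto\exp\big(((\ell_j,k_x)-\gamma_j)/\tau\big).$$
The first-order condition is $\int q_j\,dm=\nu_j$.

Draw $X'\sim m$, then an index $j$ from $q(X')$, and then $X\sim m(\cdot\mid F_j)$. This couples $m$ with itself.

Let $M(x)$ be the maximal score. The mean score under $q(x)$ is at least $M(x)-\tau\log J$, because the entropy of $q(x)$ is at most $\log J$. Therefore
$$E(W^n_X,k_{X'})\ \ge\ \int M\,dm+\sum_j\nu_j\gamma_j-\frac1n\ \ge\ E(W^n_X,k_X)-\frac1n .$$
The left side of (A.1) is thus at most $1/n+2\|W^n-W\|\,\|k\|$. Hence $E\|k_X-k_{X'}\|^2\to0$.

Now $W_x$ is a Borel function of $k_x$. It can be approximated in $L^2(m)$ by Lipschitz functions of $k_x$ with values in $L^2(w)$. Both $X$ and $X'$ have law $m$, so it follows that $E\|W_X-W_{X'}\|^2\to0$. By Jensen's inequality, the functions
$$\bar W^n_x:=\sum_jq_j(x)\ell_j=E[W^n_X\mid X'=x]$$
converge to $W$ in $H$.

Finally, replace $\gamma_j$ by $\gamma_j-\tau g_j$, where the $g_j$ are independent standard Gumbel variables. By Fubini's theorem, this defines an element of $\mathcal P$ almost surely. Its expectation is $\bar W^n$, by the Logit formula. So $\bar W^n$ lies in the closed convex set $\operatorname{cl}\mathcal P$. ∎

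**Step 3.** In this step, we pass from pieces to nested sets.

Take Borel sets $\emptyset=N_0\subset N_1\subset\dots\subset N_n\subseteq\mathcal Y$ and constants $0=c_0<c_1<\dots<c_n<1$. Define the *layers* $D_i=N_i\setminus N_{i-1}$ for $1\le i\le n$, and $D_{n+1}=\mathcal Y_0\setminus N_n$.

Suppose that all layers have positive $w_0$-measure, and that $p_x(N_j)-c_j$ has a unique maximiser $j(x)\in\{0,\dots,n\}$ for almost every $x$. We then call
$$S(x,y)=\mathbf 1\{y\in N_{j(x)}\}$$
a *staircase*. Let $\mathcal S_X$ be the set of functions $\lambda S+a(x)+b(y)$, where $S$ is a staircase, $\lambda>0$, and $a,b$ are square-integrable.

Here and in the definition of $\mathcal P$, uniqueness of the maximiser can be obtained by an arbitrarily small change of the constants. The reason is that the difference of two scores has at most countably many atoms.

**Lemma A.2.** If $w$ is atomless, then $\mathcal P$ is contained in the weak closure of $\mathcal S_X$.

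*Proof.* Let $U\in\mathcal P$ have pieces $\ell_1,\dots,\ell_J$, all bounded in absolute value by $L/3$ for some $L>0$.

We first make the pieces increasing. Write $\sigma(x)=(1,k_x)=1-s(x)$. Take a finite grid $(\sigma_b)$ with spacing $h$ that covers $[0,1]$. Place it so that $\sigma(x)$ has a unique nearest grid point $\sigma_{b(x)}$ for almost every $x$. Define new pieces and constants by
$$\ell_{bj}=M\sigma_b+jL+\ell_j,\qquad\gamma_{bj}=\tfrac12M\sigma_b^2+jL\sigma_b+\gamma_j .$$
If $Mh>JL$, these pieces are pointwise strictly increasing in the lexicographic order of $(b,j)$. Their scores are
$$\tfrac12M\sigma(x)^2-\tfrac12M(\sigma(x)-\sigma_b)^2+jL(\sigma(x)-\sigma_b)+(\ell_j,k_x)-\gamma_j .$$
Suppose that the original best score at $x$ beats all others by more than $JLh$. Then $(b(x),j(x))$ is the unique new maximiser for all large $M$.

Choose $h$ small and then $M$ large, and perturb the constants to remove ties. The second index of the new maximiser equals $j(x)$ outside a set of arbitrarily small measure. Subtract from the new utility the selected value of $M\sigma_b+jL$, which is a function of $x$. The result is bounded by $L/3$ and equals $U$ outside that set. Since $\mathcal S_X$ is invariant under adding functions of $x$, it suffices to treat utilities with increasing pieces.

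For such a utility, discard the pieces that are almost never selected, and relabel the others $0,\dots,n$. Subtract the lowest piece and its constant from all pieces and constants. This changes $U$ by a function of $y$ and leaves $j(x)$ unchanged. We now have $0=\ell_0<\ell_1<\dots<\ell_n$ and $\gamma_0=0$.

Piece $j$ beats piece $j+1$ at some $x$, so $\gamma_j<\gamma_{j+1}$. Choose $\theta>0$ with $\theta\sup\ell_n<1$ and $\theta\gamma_n<1$.

Since $w$ is atomless, we can identify $\mathcal Y$, modulo null sets, with $[0,1]$ under a multiple of Lebesgue measure. For an integer $R$, let
$$N_j^R=\{y:\operatorname{frac}(Ry)<\theta\ell_j(y)\}.$$
These sets are nested, and $\mathbf 1_{N_j^R}\to\theta\ell_j$ weakly in $L^2(w)$ as $R\to\infty$. For a simple function $\ell_j$, this is the weak convergence of a rapidly oscillating periodic function to its mean. The general case follows by approximating $\ell_j$ uniformly from above and below. In particular, the layers have positive measure for large $R$.

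Choose constants $c_j^R\to\theta\gamma_j$, with $c^R_0=0$, that remove ties. For almost every $x$,
$$p_x(N_j^R)-c_j^R\to\theta\big((\ell_j,k_x)-\gamma_j\big).$$
So the maximiser of the left side eventually equals $j(x)$. The resulting staircases $S^R$ therefore differ from $\mathbf 1\{y\in N^R_{j(x)}\}$ by a term that tends to zero in norm. Hence $S^R/\theta\to U$ weakly in $H$. ∎

**Step 4.** In this step, we construct shocks that match the data exactly and whose utilities approach a staircase.

**Lemma A.3.** For any type spaces, $\mathcal S_X$ is contained in the norm closure of $\mathcal U^*+\mathcal A_X$. Finite mixtures of shifted and rescaled Logit shocks suffice.

*Proof.* By the invariances in Section 4.1, it is enough to approximate a staircase $S$.

Let $i(y)$ be the index of the layer that contains $y$. Draw a threshold $\tau\in\{1,\dots,n+1\}$ with $\Pr(\tau\le j)=c_j$ for $j\le n$, independently of a Logit shock $e$. For $\delta>0$, set
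$$\epsilon(y)=\mathbf 1\{i(y)\ge\tau\}+\delta e(y).$$
Its law does not depend on $x$.

Let $\pi_i(x)=p_x(D_i)>0$. By Jensen's inequality,
$$0\ge\log\pi_i(x)\ge\log w_0(D_i)+\frac1{w_0(D_i)}\int_{D_i}\log k_x\,dw_0 .$$
So $\log\pi_i\in L^2(m)$.

For $v\in\mathbb R^{n+1}$, define
$$G_\delta(v)=E\Big[\delta\log\sum_i\exp\frac{v_i+\mathbf 1\{i\ge\tau\}}\delta\Big].$$
The function $G_\delta(v)-\pi\cdot v$ is invariant under adding constants. Modulo constants it is strictly convex and coercive. It therefore has a unique minimiser $v^\delta$ with $\min_iv_i^\delta=0$. This minimiser is continuous in $\pi$, and hence measurable in $x$. The first-order condition is
$$\pi_i=E\,\frac{\exp((v^\delta_i+\mathbf 1\{i\ge\tau\})/\delta)}{\sum_l\exp((v^\delta_l+\mathbf 1\{l\ge\tau\})/\delta)}.\tag{A.2}$$
It implies $\pi_i\le\exp((v^\delta_i+1-\max_lv^\delta_l)/\delta)$. Applying this where $v^\delta$ vanishes gives
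$$0\le v_i^\delta(x)\le1+\delta\max_l|\log\pi_l(x)|\quad\text{for all }i.\tag{A.3}$$

Define, for $y\in\mathcal Y_0$,
$$U^\delta(x,y)=v^\delta_{i(y)}(x)+\delta\log\frac{k(x,y)}{\pi_{i(y)}(x)} .$$
Under this utility, a man with threshold $\tau$ chooses layer $i$ with the probability inside the expectation in (A.2). Within the layer, his choice has density $k_x/\pi_i(x)$. By (A.2), the unconditional choice distribution is exactly $p_x$.

The restriction of $U^\delta$ to $\mathcal X\times\mathcal Y$ is in $H$. With singles, subtracting $U^\delta(x,0)\in L^2(m)$ normalises the outside option and changes no choice. Thus $U^\delta\in\mathcal U^*+\mathcal A_X$.

It remains to let $\delta\to0$. Fix $x$ such that $j(x)$ is unique. The functions $G_\delta$ converge uniformly to
$$G_0(v)=E\max_i\big(v_i+\mathbf 1\{i\ge\tau\}\big).$$
By (A.3), every limit point $v$ of $v^\delta(x)$ lies in $[0,1]^{n+1}$ and has minimum zero. It also minimises $G_0(v)-\pi\cdot v$.

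On $[0,1]^{n+1}$ we have $G_0(v)=1+E\bar v_\tau$, where $\bar v_j=\max_{i\ge j}v_i$. Replacing $v$ by $\bar v$ leaves $G_0$ unchanged. It raises $\pi\cdot v$ unless $v=\bar v$. Hence $v$ is nonincreasing and $v_{n+1}=0$.

We can therefore write $v_i=\sum_{j=0}^n\alpha_j\mathbf 1\{i\le j\}$ for a probability vector $\alpha$. Then
$$G_0(v)-\pi\cdot v=1-\sum_{j=0}^n\alpha_j\big(p_x(N_j)-c_j\big).$$
The unique minimising $\alpha$ puts all its mass on $j(x)$. So $v_i^\delta(x)\to\mathbf 1\{i\le j(x)\}$. By (A.3) and dominated convergence, $U^\delta\to S$ in $H$. ∎

**Step 5.** This step concludes the proof.

Let $U\in\mathcal C_X$. The operator $\Pi_X$ is a self-adjoint garbling that fixes $k$, so
$$\langle\Pi_XU,k-Ak\rangle=\langle U,k-\Pi_XAk\rangle\ge0 .$$
Thus $\Pi_XU\in\mathcal C_X$. Also $\beta(\Pi_XU)=\beta(U)$, and $\beta$ is weakly continuous. Lemmas A.1–A.3 give
$$\beta(\mathcal C_X)\subseteq\operatorname{cl}\beta(\mathcal P)\subseteq\operatorname{cl}\beta(\mathcal S_X)\subseteq\operatorname{cl}\beta(\mathcal U^*+\mathcal A_X).\tag{A.4}$$
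Together with Step 1, this proves the stated equality. Without singles, adding a function of $x$ changes neither choices nor $\langle U,k-Ak\rangle$. ∎

### A.3 Proof of Proposition 2

Let $\mathcal T_X$ be the closure of $\{\lambda(k-Ak):\lambda\ge0,\ A\text{ a garbling}\}$, and define $\mathcal T_Y$ in the same way. Let $\mathcal T$ be the closure of $\{\lambda(k-k'):\lambda\ge0,\ k'\in\mathcal M\}$.

These are closed convex cones, with dual cones $\mathcal C_X$, $\mathcal C_Y$ and $\Theta^{\mathrm B}$. By the bipolar theorem, the dual cone of $\mathcal T_X\cap\mathcal T_Y$ is $\operatorname{cl}(\mathcal C_X+\mathcal C_Y)$. Clearly $\mathcal T\subseteq\mathcal T_X\cap\mathcal T_Y$. It remains to prove the reverse inclusion.

Let $Z\in\mathcal T_X\cap\mathcal T_Y$. Choose operators $P_n=\lambda_n(I-A_n)$ and $Q_n=\lambda'_n(I-B_n)$ with $P_nk\to Z$ and $Q_nk\to Z$.

**Step 1.** In this step, we build a common garbling $k_t$ for each $t>0$.

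The resolvent
$$R_n=(I+tP_n)^{-1}=\frac1{1+t\lambda_n}\sum_{j\ge0}\Big(\frac{t\lambda_n}{1+t\lambda_n}\Big)^jA_n^j$$
is a garbling of men's types. Likewise, $\tilde R_n=(I+tQ_n)^{-1}$ is a garbling of women's types. Operators on different sides commute, so
$$R_nk-\tilde R_nk=tR_n\tilde R_n(Q_nk-P_nk)\to0 .$$
Along a subsequence, $R_n$ and $\tilde R_n$ converge in the weak operator topology to garblings $R$ and $\tilde R$. Then $k_t:=Rk=\tilde Rk$ belongs to $\mathcal M$.

**Step 2.** In this step, we show that $Z_t:=(k-k_t)/t$ tends to $Z$.

We have $(k-R_nk)/t=R_nP_nk$. So $Z_t$ is the weak limit of $R_nZ$ along the subsequence.

Fix $j$. Since $R_n$ is a contraction that commutes with $Q_j$,
$$\|R_nZ-Z\|\le2\|Z-Q_jk\|+\|Q_j(R_nk-k)\|\le2\|Z-Q_jk\|+t\|Q_j\|\,\|P_nk\| .$$
By weak lower semicontinuity of the norm,
$$\|Z_t-Z\|\le2\|Z-Q_jk\|+t\|Q_j\|\,\|Z\| .$$
Let $t\to0$ and then $j\to\infty$. Each $Z_t$ belongs to $\mathcal T$, so $Z\in\mathcal T$. ∎

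### A.4 Proofs of Theorem 1 and Corollary 1

*Part (a).* Let $\Phi=U+V$ with $U\in\mathcal U^*$ and $V\in\mathcal V^*$, and let $k'=Ak=Bk$. By Proposition 1,
$$\langle\Phi,k-k'\rangle=\langle U,k-Ak\rangle+\langle V,k-Bk\rangle\ge0 .$$

*Part (b).* Define $\mathcal S_Y$ for women as $\mathcal S_X$ was defined for men. Proposition 2 and (A.4), applied to both sides, give
$$\beta(\Theta^{\mathrm B})\subseteq\operatorname{cl}\beta(\mathcal S_X+\mathcal S_Y).\tag{A.5}$$
The set $\Theta^*$ is invariant under adding $a(x)+b(y)$. So Lemma A.3 gives $\mathcal S_X+\mathcal S_Y\subseteq\operatorname{cl}\Theta^*$. Together with (a), this proves (b).

*Part (c).* By (A.5) and a diagonal argument, it suffices to show that each element of $\mathcal S_X+\mathcal S_Y$ is a norm limit of elements $\Phi^r\in\Theta^*_r$.

Take a staircase $S$ with sets $N_j$ and constants $c_j$. Let $N_j^r$ be the union of the cells of the $r$-th partition that have more than half their mass in $N_j$. These sets are nested. By martingale convergence, $w(N_j^r\triangle N_j)\to0$.

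In the finite market, the probability of choosing $N_j^r$ is the average of $p_x(N_j^r)$ over the man's cell. It converges to $p_x(N_j)$ in $L^1(m)$. Choose constants $c^r_j\to c_j$, with $c_0^r=0$, that remove ties. For large $r$ we obtain staircases $S^r$ of the finite markets. Since $j(x)$ is unique almost everywhere, $S^r\to S$ in $H$.

Apply Lemma A.3 within market $r$. It gives a utility that rationalises the men's choices there and is within $1/r$ of $S^r$, up to a function of the man's cell. Do the same for women. Approximate the terms $a(x)+b(y)$ by their cell averages. The invariances of $\Theta^*_r$ under scaling and additive terms now give the required $\Phi^r$.

All the shocks used in (b) and (c) come from Lemma A.3, which proves the last statement of the theorem. ∎

*Corollary 1.* By (b), $\langle\varphi,\cdot\rangle$ is nonnegative on $\Theta^*$ if and only if it is nonnegative on $\Theta^{\mathrm B}$. By the bipolar theorem, this means that $\varphi\in\mathcal T$. A negative value can be scaled without bound. ∎

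### A.5 Proof of Theorem 2

Let $E_{\mathcal I}$ and $E_{\mathcal J}$ be the conditional expectations given $\mathcal I_0$ and $\mathcal J_0$. Because the pair is closed,
$$KE_{\mathcal J}=E_{\mathcal I}KE_{\mathcal J},\qquad K^*E_{\mathcal I}=E_{\mathcal J}K^*E_{\mathcal I}.$$
Taking the adjoint of the second identity gives $E_{\mathcal I}K=E_{\mathcal I}KE_{\mathcal J}=KE_{\mathcal J}$. In terms of densities,
$$E_{\mathcal I}k=\bar k=E_{\mathcal J}k .$$
So $\bar k\in\mathcal M$, and Theorem 1(a) gives the stated inequality.

Now suppose that $\bar k=k$, and let $Ak=Bk$. In operator form this reads $AK=KB^*$.

For $f\in L^2(m)$,
$$\iint\big(f(x)-f(x')\big)^2A(x,dx')\,m(dx)=2\int f\,(f-Af)\,dm .$$
Hence $Af=f$ if and only if $f(x)=f(x')$ almost everywhere under $m(dx)A(x,dx')$. The fixed space of $A$ is therefore $L^2(\mathcal I_A)$ for a $\sigma$-field $\mathcal I_A$. It is also the fixed space of $A^*$. Define $\mathcal J_B$ in the same way.

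If $Bg=g$, then $AKg=KB^*g=Kg$. If $Af=f$, then $BK^*f=K^*A^*f=K^*f$. So $(\mathcal I_A,\mathcal J_B)$ is closed, and $\mathcal I_0\subseteq\mathcal I_A$. Since $k=E_{\mathcal I}k$, it follows that $Ak=k$. Thus $\mathcal M=\{k\}$ and $\Theta^{\mathrm B}=H$.

Finally, $K1=1-s$ and $K^*1=1-\tilde s$. Without singles, the trivial $\sigma$-fields form a closed pair, so $\bar k$ is constant. This gives (a).

If $s$ is one-to-one, it generates the Borel $\sigma$-field of $\mathcal X$. Then $E_{\mathcal I}$ is the identity and $\bar k=k$. The case of $\tilde s$ is symmetric. This gives (b). ∎

### A.6 Proof of Theorem 3

**Step 1.** In this step, we reduce the claim to one choice model.

Give women in all cohorts the Logit shock built on the reference measure $m$. Their choices are rationalised by the logarithms of their choice densities, normalised at the outside option if there is one. These utilities $V^t$ belong to $H$. They add a fixed vector to the cross-differences.

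Pool the men of all cohorts into one choice model. Its types are $\xi=(x,t)$, its measure $\bar m$ is $m$ on each copy of $\mathcal X$, and its densities are $\kappa_\xi$. Section A.2 applies to this model.

Let $\beta$ list all cross-differences in all cohorts. It vanishes on functions of $\xi$ alone. By Lemmas A.2 and A.3, it suffices to show that the convex cone $\beta(\mathcal P)$ is dense in the range of $\beta$.

Suppose that it is not. By separation, there is a nonzero linear combination $Z$ of the weights such that $\langle Z,U\rangle\ge0$ for all $U\in\mathcal P$. Note that $Z_\xi\in\mathcal Z$ for every $\xi$.

**Step 2.** In this step, we show that $Z=0$, a contradiction.

Take a bounded $g\in\mathcal Z^\perp$, a function $h\in\mathcal Z$, and a number $c$ that is not an atom of $(g,\kappa_\xi)$. Consider the two pieces $0$ and $Mg+h$, with constants $0$ and $Mc$. Ties have measure zero for all but countably many $M$, and for those $M$ we obtain an element of $\mathcal P$.

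Since $(Z_\xi,g)=0$, letting $M\to\infty$ gives
$$\int_{\{(g,\kappa_\xi)>c\}}(Z_\xi,h)\,\bar m(d\xi)\ge0 .$$
Replacing $h$ by $-h$ shows that this integral is zero.

So the signed measure $\nu_h(d\xi)=(Z_\xi,h)\,\bar m(d\xi)$ has zero image under $\xi\mapsto(g,\kappa_\xi)$. Bounded functions are dense in $\mathcal Z^\perp$. Therefore
$$\int e^{\mathrm i(g,\kappa_\xi)}\,\nu_h(d\xi)=0\quad\text{for all }g\in\mathcal Z^\perp .$$
A finite signed measure on a separable Hilbert space is determined by its characteristic functional. Hence $\nu_h$ has zero image under the map that sends $\xi$ to the projection of $\kappa_\xi$ on $\mathcal Z^\perp$.

By hypothesis, this Borel map is one-to-one outside a null set. So $\nu_h=0$. Letting $h$ run over a basis of $\mathcal Z$ gives $Z=0$. ∎

### A.7 Proof of Proposition 3

**Step 1.** In this step, we construct the shocks.

Let $P$ and $Q$ be positive definite. Set
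$$U(x,y)=x^\top\rho Py,\qquad\epsilon(y)=\omega^\top y-\tfrac12y^\top Py,\qquad\omega\sim N\big(0,P(I-\rho^2)P\big).$$
The unique optimal choice is $y=\rho x+P^{-1}\omega$. Its law is $N(\rho x,I-\rho^2)=p_x$.

The symmetric construction rationalises the women's choices with $V(x,y)=x^\top Q\rho y$. So $\rho P+Q\rho$ is in the identified set. Such matrices are dense in (2).

**Step 2.** In this step, we prove necessity.

The cone (2) is closed, because the trace of $\rho P+Q\rho$ bounds the traces of $P$ and $Q$. Its dual cone consists of the matrices $Z$ with
$$\rho Z+Z^\top\rho\succeq0,\qquad Z\rho+\rho Z^\top\succeq0.\tag{A.6}$$

Suppose first that both matrices in (A.6) are positive definite. For small $t>0$, the matrices $M=I-tZ\rho^{-1}$ and $\tilde M=I-t\rho^{-1}Z$ then have operator norm below one. Define the garblings
$$A(x,\cdot)=N(M^\top x,\,I-M^\top M),\qquad B(y,\cdot)=N(\tilde My,\,I-\tilde M\tilde M^\top).$$
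Both $Ak$ and $Bk$ are centred Gaussian matchings with standard margins. Their cross-covariances are $M\rho=\rho\tilde M=\rho-tZ$. So they coincide, and Theorem 1(a) gives $\operatorname{tr}(\Gamma^\top Z)\ge0$.

Adding a small multiple of $I$ to $Z$ extends this inequality to all solutions of (A.6). Hence $\Gamma$ belongs to (2).

**Step 3.** In this step, we determine the signed indices.

The inequality $a^\top\Gamma b\ge0$ holds on (2) if and only if $Z=ab^\top$ satisfies (A.6). For nonzero vectors $u$ and $v$, the matrix $uv^\top+vu^\top$ is positive semidefinite if and only if $v$ is a positive multiple of $u$.

So (A.6) holds exactly when $b$ is a positive multiple of $\rho a$ and $a$ is a positive multiple of $\rho b$. Since $\rho$ is positive definite, this means that $a$ is an eigenvector of $\rho$ and $b$ is a positive multiple of $a$. ∎
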